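\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}

\title{Adaptive Uniform Confidence Bands for Severely Ill-Posed Nonparametric Instrumental Variables Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct uniform confidence bands (UCBs) for a structural function and its derivatives that are honest over self-similar H\"older classes and adapt to unknown smoothness when the instrumental variables problem is severely ill-posed. This answers a question left open by Chen, Christensen and Kankanala (2025). Under their assumptions, a band around their own estimator contracts at the minimax rate. We then remove their conditions on the conditional expectation operator, which, with spline instruments, exclude every severely ill-posed design with a smooth first stage. Our estimator and band have sup-norm guarantees for an arbitrary unknown operator. They recover the known rates under mild ill-posedness and are adaptive at every positive smoothness level under severe ill-posedness. In the severe case the optimal width is inversely proportional to the self-similarity constant $\eps$. For the Gaussian copula design and smoothness $p$ it is of order $\eps^{-1}(\log n)^{-p/2}$.

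\medskip\noindent\textbf{Keywords:} Adaptive confidence bands, severe ill-posedness, self-similarity, modulus of continuity, nonparametric instrumental variables.
\end{abstract}

\section{Introduction}

Engel curves, demand functions and other structural relationships are often modeled as solutions $h_0$ of
\begin{equation}\label{eq:npiv}
 Y=h_0(X)+u,\qquad \E[u\,|\,W]=0,
\end{equation}
with endogenous regressors $X$ and instruments $W$ (Blundell, Chen and Kristensen, 2007). A researcher who wants to learn the shape of $h_0$ or of an elasticity from an IID sample of size $n$ needs a uniform confidence band (UCB). Ideally the band should be as narrow as it could be if the smoothness $p$ of $h_0$ were known.

Chen, Christensen and Kankanala (2025, CCK hereafter) achieve this when the operator $Th=\E[h(X)\,|\,W=\cdot\,]$ is mildly ill-posed.\footnote{Their results are numbered here as in the November 2023 revision of arXiv:2107.11869.} When $T$ is severely ill-posed of order $\varsigma$, their estimator converges at the rate $(\log n)^{-p/\varsigma}$. Their band, however, contracts only at the rate $(\log n)^{-\ul p/\varsigma}$, where $\ul p$ is the least smoothness entertained (their Theorems 4.3 and 4.5). Their Remark 4.7 asks whether adaptive bands exist in this regime. It also conjectures an obstruction for bands centered at an adaptive estimator, because the optimal sieve dimension carries no information about $p$.

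\paragraph{Methods and Their Implications.}
Our first result is that adaptive bands exist under exactly the assumptions of CCK, and can be centered at their estimator (Theorem~\ref{t:cck}). The radius is the distance from the estimate to a coarser spline space. The width is of order $(\log n)^{-p/\varsigma}$ in the severe regime, and the same band is adaptive in the mild regime and for derivatives.

The assumptions of CCK turn out to be restrictive in the severe regime. With spline instruments they fail whenever the first stage is smooth (Proposition~\ref{p:fail}). In particular they fail for the Gaussian copula, which is the design of their Engel curve simulation. We therefore develop a second estimator and band, which invert moment tests based on learned instruments. Theorems~\ref{t:est} and~\ref{t:band} bound the error and the width for \emph{every} operator $T$. They use no injectivity, link, stability or sieve variance condition, and they allow any $\ul p>0$ where CCK require $\ul p>\dim(X)/2$. The bounds give the rates of CCK in both regimes and give minimax rates for severely ill-posed designs outside their theory.

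Finally, Theorem~\ref{t:opt} shows that this band cannot be improved in the severe regime. Its dependence $\eps^{-1}$ on the self-similarity constant is necessary. Moreover, it attains any logarithmic rate that some honest band attains at a given $h_0$, even if that band uses knowledge of $T$.

\paragraph{Related Literature and Theoretical Contributions.}
Chen and Christensen (2018) derive minimax sup-norm rates for (\ref{eq:npiv}) under link conditions. Bands with deterministic tuning are given there and by Horowitz and Lee (2012), Babii (2020), and Lob, Singh and Vijaykumar (2025). Breunig and Chen (2024) obtain $L^2$ confidence sets by inverting adaptive tests. Tan and Syrgkanis (2026) choose the regularization by a discrepancy principle, and Han, Lane and Sokullu (2026) give mean-square rates under weak identification. Lounici and Nickl (2011) study sup-norm risk and bands in deconvolution, where the operator is known. To our knowledge, the bound of CCK is the best available for data-driven UCBs in severely ill-posed IV models.

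Honest bands cannot adapt over full H\"older balls (Low, 1997), and self-similarity is the usual remedy (Picard and Tribouley, 2000; Gin\'e and Nickl, 2010). Bounding the bias at one scale by information from coarser scales is an idea we take from Bull (2012) and Armstrong (2021). Armstrong shows that the cost of self-similarity in the direct white noise model is $\eps^{-1/(2p+1)}$. Our lower bound borrows his device of perturbing the smoothness index by a vanishing amount, and combines it with the between-class modulus of Cai and Low (2004).

Our tests are split-sample Anderson--Rubin tests (Dufour and Jasiak, 2001), self-normalized as in Belloni, Chen, Chernozhukov and Hansen (2012). Santos (2012) inverts tests in (\ref{eq:npiv}) without assuming identification. The instruments are minimax linear weights, whose duality with the modulus of continuity is classical (Donoho, 1994; see also Hirshberg and Wager, 2021). Chen and Pouzo (2012) use moduli of continuity to describe rates in conditional moment models. The step needed here is to control the estimated operator well enough to obtain sup-norm bounds simultaneously in $p$.

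\paragraph{Outline.}
Section~\ref{s:proc} describes the procedures and Section~\ref{s:gauss} applies them to the Gaussian copula. Section~\ref{s:theory} states the general results and Section~\ref{s:conc} concludes. Appendix~\ref{a:basis} collects facts about splines and Appendix~\ref{a:proofs} contains the proofs.

\paragraph{Notation.}
The variables $X$ and $W$ take values in $[0,1]^d$ and $[0,1]^{d_w}$. We write $\|\cdot\|_\infty$ for the sup-norm, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\|\cdot\|_X$, $\|\cdot\|_W$ for the $L^2$ norms under the laws of $X$ and $W$. For a vector, $|\cdot|$ is the Euclidean norm. For a multi-index $a$, $|a|$ is the order of $\partial^a$, and $a=0$ is allowed. The width $|C_n|$ of a band is the supremum over $x$ of the length of $C_n(x)$. The standard normal density and CDF are $\varphi$ and $\Phi$.

\section{Procedures}\label{s:proc}

\subsection{Review: Function Classes and Sieve TSLS}

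Fix $0<\ul p<\ol p$ and an integer $r>\ol p+1$. Let $\Psi_l$ be the tensor-product splines of order $r$ on $[0,1]^d$ with knots at the multiples of $2^{-l}$. Its dimension is $J_l=(2^l+r-1)^d$. Put
\[
 e_l(h)=\min_{f\in\Psi_l}\|h-f\|_\infty .
\]
This is a seminorm in $h$ and is nonincreasing in $l$. Given $M>0$, $\eps\in(0,1)$ and $l_0\ge0$, define for $p\in[\ul p,\ol p]$
\begin{align*}
 \mc H^p&=\{h:\ \|h\|_\infty\le M,\ \ e_l(h)\le M2^{-lp}\text{ for all }l\ge0\},\\
 \mc G^p&=\{h\in\mc H^p:\ e_l(h)\ge\eps M2^{-lp}\text{ for all }l\ge l_0\},\qquad \mc G=\textstyle\bigcup_{p\in[\ul p,\ol p]}\mc G^p .
\end{align*}
The set $\mc H^p$ is a ball of the H\"older space $B^p_{\infty,\infty}$ in an equivalent norm (CCK, Appendix D.3), and $\mc G^p$ consists of its self-similar members. A band is \emph{honest} at level $\alpha$ if its smallest coverage probability over $\mc G$ has limit inferior at least $1-\alpha$. It is \emph{adaptive} if, for each $p$, its width over $\mc G^p$ has the order of the minimax estimation rate over $\mc H^p$.

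Let $B_K$ be the splines of order $r+1$ on $[0,1]^{d_w}$ at some dyadic level $k$, indexed by their dimension $K=(2^k+r)^{d_w}$. Write $\Pi_l$ and $P_K$ for the projections onto $\Psi_l$ in $\|\cdot\|_X$ and onto $B_K$ in $\|\cdot\|_W$. Sieve two-stage least squares (TSLS) pairs $\Psi_l$ with an instrument space of dimension $K(l)\asymp J_l$. Its population version and the sieve measure of ill-posedness are
\[
 Q_lh=\arg\min_{f\in\Psi_l}\|P_{K(l)}T(h-f)\|_W,\qquad \tau_l=\sup_{0\ne f\in\Psi_l}\|f\|_X/\|Tf\|_W .
\]
The regime is \emph{mild} if $\tau_l\asymp J_l^{\varsigma/d}$ and \emph{severe} if $\tau_l\asymp\exp(CJ_l^{\varsigma/d})$. Set
\[
 \theta_n(p)=\begin{cases}(n^{-1}\log n)^{1/(2(p+\varsigma)+d)}&\text{in the mild regime},\\ (\log n)^{-1/\varsigma}&\text{in the severe regime}.\end{cases}
\]
CCK select a dimension $\tilde J=J_{\tilde l}$ by a bootstrap version of Lepski's method. They show that the TSLS estimator $\partial^a\hat h_{\tilde J}$ attains the minimax rate $\theta_n(p)^{p-|a|}$. Besides our Assumptions~\ref{as:dens} and~\ref{as:mom} below, they assume $\ul p>d/2$, injectivity of $T$, conditions on the sieve variance (their Assumption 4), and the following (their Assumption 3):
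\begin{align}
 \tau_l\|Tf-P_{K(l)}Tf\|_W&\le v_l\|f\|_X\quad\text{for all }f\in\Psi_l,\text{ where }v_l<1,\ v_l\to0,\tag{L1}\\
 \tau_l\|T(h_0-\Pi_lh_0)\|_W&\le C_T\|h_0-\Pi_lh_0\|_X,\tag{L2}\\
 \|Q_l(h_0-\Pi_lh_0)\|_\infty&\le C_Q\|h_0-\Pi_lh_0\|_\infty.\tag{L3}
\end{align}

\subsection{Problems with the Sieve Conditions}

Splines of a fixed order approximate a smooth function no faster than polynomially, unless the function is itself a polynomial. This limits the ill-posedness that (L1) can accommodate.

\begin{proposition}\label{p:fail}
Let Assumption~\ref{as:dens} hold. Suppose that $T$ is injective and that $Tf\in C^{r+1}((0,1)^{d_w})$ for all $f\in\bigcup_l\Psi_l$. Then (L1) implies $\tau_l=O(J_l^{(r+1)/d_w})$.
\end{proposition}

A severely ill-posed design with a smooth first stage therefore violates (L1). The next two procedures do not rely on (L1)--(L3).

\subsection{Procedure 1: Estimation with Learned Instruments}

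Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, with averages $\E_1$ and $\E_2$. Let $L=\lceil d^{-1}\log_2n\rceil$, and let $\mc K_n$ be the set of instrument dimensions $K\le\sqrt{n/\log n}$. Define the grids
\[
 \mc X_n=[0,1]^d\cap(r2^L)^{-1}\mathbb Z^d,\qquad \mc P_n=[\ul p,\ol p]\cap(\ol p+L^{-1}\mathbb Z),\qquad \Lambda_n=[n^{-1},n]\cap2^{\mathbb Z}.
\]

\begin{enumerate}
\item For each $(x,K,p,\lambda)\in\mc X_n\times\mc K_n\times\mc P_n\times\Lambda_n$, find the solution of smallest norm to the convex program
\begin{equation}\label{eq:weights}
 \min_{q\in B_K}\Big\{\max_{f\in\mc H^p\cap\Psi_L}\big|f(x)-\E_1[q(W)f(X)]\big|+\lambda\|q\|_2\Big\}.
\end{equation}
Let $\mc Q$ list these solutions together with a $\|\cdot\|_2$-orthonormal basis of each $B_K$, $K\in\mc K_n$. Let $N$ be the length of the list, counting repetitions.
\item Let $\mc S_n$ be the set of continuous functions $h$ such that
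\begin{equation}\label{eq:test}
 \big(\E_2[q(W)(Y-h(X))]\big)^2\le\frac{2\log(nN)}{n_2}\,\E_2\big[q(W)^2(|Y|+M)^2\big]\quad\text{for all }q\in\mc Q .
\end{equation}
\item Let $\hat p$ be the largest $p\in[\ul p,\ol p]$ for which $\mc S_n\cap\mc H^p$ is nonempty, and let $\hat h$ be any element of $\mc S_n\cap\mc H^{\hat p}$. If there is no such $p$, set $\hat h=0$.
\end{enumerate}
The maximum in Step 3 is attained because $\mc S_n$ is closed, the sets $\mc H^p$ are compact and nested, and $\mc H^p=\bigcap_{p'<p}\mc H^{p'}$ for $p>\ul p$.

\subsection{Procedure 2: UCBs by Test Inversion}

For $|a|<\ul p$, report
\[
 C_n^a(x)=\Big[\inf_{h\in\mc S_n\cap\mc G}\partial^ah(x),\ \sup_{h\in\mc S_n\cap\mc G}\partial^ah(x)\Big].
\]
The band is determined by the data and the class $\mc G$. It contains no constant that has to be chosen large enough for the unknown design.

\subsection{Procedure 3: UCBs around the Sieve TSLS Estimator}

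Given an integer $m\ge1$ and the estimator $\hat h_{\tilde J}\in\Psi_{\tilde l}$ of CCK, compute $\hat\Delta=e_{\max\{\tilde l-m,0\}}(\hat h_{\tilde J})$ and report
\[
 \tilde C_n^a(x)=\big[\partial^a\hat h_{\tilde J}(x)-2^{\tilde l|a|}\hat\Delta,\ \ \partial^a\hat h_{\tilde J}(x)+2^{\tilde l|a|}\hat\Delta\big].
\]

\begin{remark}
The procedures have different costs. Procedure 1 takes the radius $M$ as an input, which the estimator of CCK does not. Procedure 2 also takes $(\eps,l_0)$ and optimizes over a nonconvex set, and we make no claim about its computational cost. Procedure 3 is easy to compute. However, $m$ must exceed an unknown threshold, like the constant $A$ in the theorems of CCK, and the guarantee is only relevant once $\tilde l$ is large.
\end{remark}

\section{Application: The Gaussian Copula Design}\label{s:gauss}

Let $X=\Phi(Z)$ and $W=\Phi(V)$, where $(Z,V)$ is standard bivariate normal with correlation $\rho$ and $0<|\rho|<1$. CCK calibrate their Engel curve simulation to this design with $\rho=0.52$. By Mehler's formula, $T$ is injective with singular values $|\rho|^j$, $j\ge0$. Hence $\tau_l\ge|\rho|^{1-J_l}$. Since $Tf$ is smooth on $(0,1)$ for bounded $f$, Proposition~\ref{p:fail} shows that (L1) fails. The results of Section~\ref{s:theory} nevertheless apply.

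\begin{proposition}\label{p:gauss}
The Gaussian copula design satisfies Assumption~\ref{as:dens}, Assumption~\ref{as:first} with $s=1/4$, and Assumption~\ref{as:osc} with $\varsigma=2$. There is a constant $C$ such that, for all $p\in[\ul p,\ol p]$ and $\delta\in(0,1/2)$,
\[
 g\in\mc H^p\ \text{ and }\ \|Tg\|_W\le\delta\quad\Longrightarrow\quad\|g\|_\infty\le C(\log(1/\delta))^{-p/2}.
\]
\end{proposition}

By Theorem~\ref{t:est} and Corollary~\ref{c:est}, the minimax sup-norm rate in this design is $(\log n)^{-p/2}$, and Procedure 1 attains it without knowing $p$ or the copula. By Corollary~\ref{c:band}, Procedure 2 is honest and has width of order at most $\eps^{-1}(\log n)^{-(p-|a|)/2}$. By Theorem~\ref{t:opt}, for $p>\ul p$ no honest band for $h_0$ has a better order in $n$ or in $\eps$. The rate is slower than the rate $(\log n)^{-p}$ that the geometric decay of the singular values might suggest.

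\section{Theory}\label{s:theory}

\subsection{Assumptions}

Theorems~\ref{t:est} and~\ref{t:band} use only the first two assumptions, both of which CCK also impose.

\begin{assumption}\label{as:dens}
$X$ and $W$ have Lebesgue densities on $[0,1]^d$ and $[0,1]^{d_w}$ with values in $[a_f^{-1},a_f]$.
\end{assumption}

\begin{assumption}\label{as:mom}
$\E[u^2|W]\ge\ul\sigma^2>0$ and $\E[u^4|W]\le\ol\sigma^4$ almost surely.
\end{assumption}

The third is used to evaluate the general bounds. It holds, for example, if the law of $X$ given $W=w$ is H\"older continuous in $w$ for the total variation distance.

\begin{assumption}\label{as:first}
For some $C_1,s>0$, $\|Tg-P_KTg\|_W\le C_1K^{-s}$ for all $g\in\mc H^{\ul p}$ and all $K$.
\end{assumption}

The fourth is used only for lower bounds. It says that at every scale there is an oscillation that the instruments barely detect.

\begin{assumption}\label{as:osc}
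There are constants $c_0\in(0,1]$ and $C_0,\varsigma>0$, and functions $\phi_l$, $l\ge0$, such that $\|\phi_l\|_\infty\le1$, $e_l(\phi_l)\ge c_0$, $e_j(\phi_l)\le C_02^{-(j-l)r}$ for $j>l$, and $\|T\phi_l\|_W\le C_0\exp(-c_02^{l\varsigma})$.
\end{assumption}

Assumption~\ref{as:osc} holds in the severe regime if every spline satisfies (L2). To see this, take $\phi_l\in\Psi_{l+1}$ with $\Pi_l\phi_l=0$ and $\|\phi_l\|_\infty=1$, and use (S3) in Appendix~\ref{a:basis}.

Unless indicated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $(d,d_w,r,\ul p,\ol p,M)$ and on the constants in the conditions invoked. In particular they do not depend on $p$, $h_0$ or $\eps$.

Lower bounds are stated for a fixed law of $(X,W)$, which the statistician may know. As in Chen and Reiss (2011), we use the laws $\PP_h$ under which $Y=Th(W)+\xi$, with $\xi\sim N(0,1)$ independent of $(X,W)$. They satisfy (\ref{eq:npiv}) with $h_0=h$, and Assumption~\ref{as:mom} with $\ul\sigma=1$ and $\ol\sigma=2M+2$.

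\subsection{Main Results: Estimation for an Arbitrary Operator}

Define the moduli of continuity
\[
 \omega^p(\delta)=\max_{g\in\mc H^p:\ \|Tg\|_W\le\delta}\|g\|_\infty,\qquad
 \upsilon^p(\delta)=\max_{g\in\mc H^p:\ \|Tg\|_W\le\delta}\|g\|_2 .
\]
Let $\omega_K^p$ and $\upsilon_K^p$ be the same quantities with $P_KT$ in place of $T$. Each modulus is nondecreasing in $\delta$ and nonincreasing in $p$. Since $\mc H^p$ is convex and contains zero, multiplying $\delta$ by $t\ge1$ multiplies each modulus by at most $t$. Put
\[
 \delta_n=\sqrt{\frac{\log n}{n}},\qquad \delta_n(p)=\delta_n\sum_{l=0}^L2^{l(d/2-p)} .
\]
Then $\delta_n(p)\le C\delta_n$ if $\ul p>d/2$, and in all cases
\begin{equation}\label{eq:delta}
 2^{-Lp}\le\delta_n(p)\le C(\log n)^{3/2}\,n^{-\min\{\ul p/d,\,1/2\}}.
\end{equation}
Our bounds are expressed through
\[
 \lambda_K(p)=\delta_n(p)\Big[1+\sqrt K\,\upsilon_K^p\big(\sqrt K\delta_n(p)\big)\Big],\qquad
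 R_n(p)=\min_{K\in\mc K_n}\omega_K^p\big(\lambda_K(p)\big).
\]
The second term in the bracket comes from estimating the operator. Note that $R_n(p)$ is nonincreasing in $p$.

\begin{theorem}\label{t:est}
Let Assumptions~\ref{as:dens} and~\ref{as:mom} hold, $n\ge n_0$, and $p\in[\ul p,\ol p]$.
\begin{enumerate}
\item[(i)] If $h_0\in\mc H^p$, then with probability at least $1-C/\log n$ the estimator of Procedure 1 satisfies
\[
 \|\partial^a\hat h-\partial^ah_0\|_\infty\le CR_n(p)^{1-|a|/p}\quad\text{for all }|a|<\ul p .
\]
\item[(ii)] Every estimator $\check h$ satisfies $\sup_{h\in\mc H^p}\PP_h\big(\|\check h-h\|_\infty\ge\omega^p(n^{-1/2})\big)\ge\Phi(-1)$. Under Assumption~\ref{as:osc}, $\omega^p(n^{-1/2})\ge c(\log n)^{-p/\varsigma}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:est}
Let Assumption~\ref{as:dens} hold. The following bounds hold for $n\ge n_0$ and all $p\in[\ul p,\ol p]$.
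\begin{enumerate}
\item[(a)] Suppose that (L1) holds and that every function in $\mc H^{\ul p}$ satisfies (L3). If the regime is severe, or if it is mild and $\ul p>d/2$, then $R_n(p)\le C\theta_n(p)^p$.
\item[(b)] Under Assumption~\ref{as:first}, $R_n(p)\le\omega^p(n^{-\gamma})$ with $\gamma=\frac14\min\{1,s\}\min\{\ul p/d,1/2\}$. In particular, $R_n(p)\le C(\log n)^{-p/\varsigma}$ if
\begin{equation}\label{eq:logmod}
 \omega^p(\delta)\le C(\log(1/\delta))^{-p/\varsigma}\quad\text{for all }p\in[\ul p,\ol p],\ \delta\in(0,1/2).
\end{equation}
\item[(c)] Suppose that $\ul p>d/2$, that $\upsilon^{\ul p}(\delta)\le C\delta^\kappa$ for some $\kappa\in(0,1]$ and all $\delta>0$, and that Assumption~\ref{as:first} holds with $s\ge(1+\kappa)/(2\kappa)$. Then $R_n(p)\le C\omega^p(\delta_n)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (a) gives the rates of CCK without (L2) or their Assumption 4. It asks for (L3) on the whole ball, whereas they restrict the parameter space to the functions that satisfy it. Parts (b) and (c) have no counterpart in CCK. By (b), $\hat h$ is minimax rate-optimal for the particular operator at hand whenever $\omega^p(\delta)\le C\omega^p(\delta^2)$ for $\delta<1$. This covers all logarithmic and iterated logarithmic rates. In (c), the error of $\hat h$ is at most a constant times the lower bound for a statistician who knows $T$ and $p$ and has $n/\log n$ observations.
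\end{remark}

\subsection{Main Results: UCBs for $h_0$ and Its Derivatives}

Let
\[
 \bar\theta_n(p)=\sup_{p'\in[\ul p,\,p]}R_n(p')^{1/p'} .
\]
This plays the role of $\theta_n(p)$ for a general operator.

\begin{theorem}\label{t:band}
Let Assumptions~\ref{as:dens} and~\ref{as:mom} hold, $n\ge n_0$, and $h_0\in\mc G^p$ for some $p\in[\ul p,\ol p]$. There is a constant $\eta_*>0$, which may also depend on $(\eps,l_0)$, such that Procedure 2 has the following properties.
\begin{enumerate}
\item[(i)] With probability at least $1-2/n$, $\partial^ah_0(x)\in C_n^a(x)$ for all $x$ and all $|a|<\ul p$.
\item[(ii)] If $R_n(\ul p)\le\eta_*$, then with probability at least $1-C/\log n$,
\[
 |C_n^a|\le C\eps^{-1}\bar\theta_n(p)^{p-|a|}\quad\text{for all }|a|<\ul p .
\]
\item[(iii)] If in addition $R_n(\ul p)\le n^{-b}$ for some $b>0$, then on the same event $|C_n^a|\le C_{\eps,b}R_n(p)^{1-|a|/p}$.
\end{enumerate}
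\end{theorem}

\begin{corollary}\label{c:band}
Under Assumptions~\ref{as:dens} and~\ref{as:mom}, Procedure 2 is honest at every level. With probability tending to one, uniformly in $p$ and $h_0\in\mc G^p$,
\[
 |C_n^a|\le\begin{cases}
 C\eps^{-1}\theta_n(p)^{p-|a|}&\text{in the setting of Corollary~\ref{c:est}(a)},\\
 C\eps^{-1}(\log n)^{-(p-|a|)/\varsigma}&\text{under Assumption~\ref{as:first} and (\ref{eq:logmod})},\\
 C_\eps\,\omega^p(\delta_n)^{1-|a|/p}&\text{in the setting of Corollary~\ref{c:est}(c)}.
 \end{cases}
\]
\end{corollary}

The next result keeps the assumptions of CCK unchanged, including their choice of spline order. Let $\mc G^p_{\rm CCK}$ be their self-similar class. Its members lie in a H\"older ball, satisfy (L2) and (L3), and obey $\ul BJ_l^{-p/d}\le\|h-\Pi_lh\|_\infty\le\ol BJ_l^{-p/d}$, the lower bound holding from a fixed level on.

\begin{theorem}\label{t:cck}
Let Assumptions 1--4 of CCK hold with B-spline sieves and $\ul p>d/2$, and let the regime be either mild or severe. There is an $m^*$ such that for each $m\ge m^*$ there is a constant $C_m$ with the following property. With probability tending to one, uniformly in $p\in[\ul p,\ol p]$ and $h_0\in\mc G^p_{\rm CCK}$, Procedure 3 satisfies
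\[
 \partial^ah_0(x)\in\tilde C_n^a(x)\ \text{ for all }x\qquad\text{and}\qquad|\tilde C_n^a|\le C_m\,\theta_n(p)^{p-|a|}
\]
for all $|a|<\ul p$. The constants $m^*$ and $C_m$ depend on those in the assumptions and classes of CCK.
\end{theorem}

\begin{remark}
Theorem~\ref{t:cck} replaces $\ul p$ by $p$ in the widths of Theorems 4.3 and 4.5 of CCK. Although $\tilde J$ does not reveal $p$ in the severe regime, the estimate $\hat h_{\tilde J}$ does, so the obstruction conjectured in their Remark 4.7 does not prevent adaptation.
\end{remark}

\subsection{Main Results: Optimality of the UCBs}

For $h_0\in\mc G$, let
\[
 \Omega(h_0,\delta)=\max\{\|h-h_0\|_\infty:\ h\in\mc G,\ \|T(h-h_0)\|_W\le\delta\}.
\]
The maximum exists because $\mc G$ is compact.

\begin{theorem}\label{t:opt}
Let Assumptions~\ref{as:dens} and~\ref{as:mom} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:first}, for $n\ge n_0$ and $h_0\in\mc G$, Procedure 2 satisfies $|C_n^0|\le2\Omega(h_0,n^{-\gamma})$ with probability at least $1-C/\log n$. Here $\gamma$ is as in Corollary~\ref{c:est}(b).
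\item[(ii)] Every band $D_n$ for $h_0$ that is honest at level $\alpha<1/2$ over $\{\PP_h:h\in\mc G\}$ satisfies
\[
 \liminf_{n\to\infty}\inf_{h_0\in\mc G}\PP_{h_0}\big(|D_n|\ge\Omega(h_0,1/n)\big)\ge1-2\alpha .
\]
\item[(iii)] Under Assumption~\ref{as:osc} there are constants $c,\eps_0>0$ such that, for each $\eps\le\eps_0$ and $p\in(\ul p,\ol p]$, some $h_0\in\mc G^p$ satisfies
\[
 \Omega(h_0,1/n)\ge c\,\eps^{-1}(\log n)^{-p/\varsigma}\quad\text{for all }n\ge n_0(\eps,p).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (ii) and (iii) match Corollary~\ref{c:band} in both $n$ and $\eps$. The cost of self-similarity thus rises from $\eps^{-1/(2p+1)}$ in the direct problem of Armstrong (2021) to $\eps^{-1}$ under severe ill-posedness. Parts (i) and (ii) need no regularity of the moduli. They show that if any honest band has width $O_P((\log n)^{-b})$ under $\PP_{h_0}$, then so does Procedure 2.
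\end{remark}

\section{Conclusion}\label{s:conc}

Severe ill-posedness does not prevent honest bands from adapting to smoothness, although it raises the cost of self-similarity to $\eps^{-1}$. Adaptation also does not require the operator to be aligned with a spline sieve, so the theory extends to smooth designs such as the Gaussian copula. We leave open whether the radius $M$ can be dispensed with for estimation under a general operator, and whether Procedure 2 has a fast approximation with the same guarantees.

\appendix

\section{Splines and H\"older Classes}\label{a:basis}

We use three standard facts.
\begin{enumerate}
\item[(S1)] Let $f$ be a polynomial of degree at most $r$ in each coordinate on a cube $I\subset\mathbb R^d$ of side $2^{-l}$. Then $\sup_If^2\le C2^{ld}\int_If^2$ and $\sup_I|\partial^af|\le C2^{l|a|}\sup_I|f|$. Also, $\sup_I|f|$ is at most $C$ times the maximum of $|f|$ over the regular grid of $(r+1)^d$ points in $I$. These follow from scaling and equivalence of norms.
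\item[(S2)] On $[0,1]$, the sup-norm distance from $f$ to the splines of order $r'$ at level $l$ is at most $C2^{-lj}\|f^{(j)}\|_\infty$ for $1\le j\le r'$ (DeVore and Lorentz, 1993, Chapter 7).
\item[(S3)] Under Assumption~\ref{as:dens}, $e_l(h)\le\|h-\Pi_lh\|_\infty\le Ce_l(h)$ (Huang, 2003; see also CCK, Appendix D.3).
\end{enumerate}
For a function $g$, we write $g_l$ for a best sup-norm approximation from $\Psi_l$.

\begin{lemma}\label{l:interp}
If $g\in2\mc H^p$ and $|a|<\ul p$, then $\partial^ag$ exists and $\|\partial^ag\|_\infty\le C\|g\|_\infty^{1-|a|/p}$.
\end{lemma}

\begin{proof}
Let $\eta=\|g\|_\infty>0$ and choose $l\ge0$ with $2^{-(l+1)p}<\eta/(2M)\le2^{-lp}$. Write $g=g_l+\sum_{j>l}(g_j-g_{j-1})$. Here $\|g_l\|_\infty\le2\eta$ and $\|g_j-g_{j-1}\|_\infty\le C2^{-jp}$. The terms are $C^{r-2}$ and $|a|\le r-2$. By (S1) the differentiated series converges uniformly, and its norm is at most $C2^{l|a|}\eta+C\sum_{j>l}2^{j(|a|-p)}\le C\eta^{1-|a|/p}$.
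\end{proof}

The next lemma says that a self-similar function close to $h_0$ cannot be much rougher than $h_0$.

\begin{lemma}\label{l:exp}
There is $\eta_0>0$, depending only on $(\eps,l_0,M,\ul p,\ol p)$, with the following property. If $p'<p$, $h\in\mc G^{p'}$, $h_0\in\mc H^p$ and $\eta=\|h-h_0\|_\infty\le\eta_0$, then $\eta^{1-p/p'}\le3/\eps$.
\end{lemma}

\begin{proof}
We have $\eta>0$ because $\mc G^{p'}\cap\mc H^p=\emptyset$. Let $l$ be the largest integer with $\eps M2^{-lp'}\ge2\eta$. As $\eta\to0$, $l\to\infty$ uniformly in $p'$, so we may assume $l\ge\max\{l_0,1\}$. Then
\[
 \eps M2^{-lp'}\le e_l(h)\le e_l(h_0)+\eta\le M2^{-lp}+\tfrac12\eps M2^{-lp'},
\]
which gives $2^{l(p-p')}\le2/\eps$. Maximality of $l$ gives $\eta^{-1/p'}\le C_\eps2^l$. Hence $\eta^{1-p/p'}\le C_\eps^{p-p'}\cdot2/\eps$. Since $p-p'\le l^{-1}\log_2(2/\eps)$, the factor $C_\eps^{p-p'}$ is at most $3/2$ when $\eta_0$ is small.
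\end{proof}

\section{Technical Results and Proofs}\label{a:proofs}

\subsection{Notation}

Let $b^K$ be the vector formed by the orthonormal basis of $B_K$ used in Procedure 1. Suppressing $K$, write
\[
 Af=\E[b^K(W)f(X)],\qquad \hat A_if=\E_i[b^K(W)f(X)],\quad i=1,2 .
\]
The eigenvalues of $\E[b^K(W)b^K(W)']$ lie in $[a_f^{-1},a_f]$, so $|Af|\asymp\|P_KTf\|_W$. By (S1), $\|q\|_\infty\le C\sqrt K\|q\|_2$ on $B_K$, and hence $|b^K(w)|^2\le CK$. Let $\mc F^p=\mc H^p\cap\Psi_L$, a compact, convex and symmetric set of finite dimension.

\subsection{Technical Results}

We use two published inequalities.

\emph{Jing, Shao and Wang (2003, Theorem 2.3).} Let $\xi_1,\dots,\xi_m$ be IID with mean zero and finite third moment, and let $d_m=m^{1/6}(\E\xi_1^2)^{1/2}/(\E|\xi_1|^3)^{1/3}$. For $0\le t\le d_m$ and an absolute constant $C$,
\[
 \PP\Big(\sum\xi_i\ge t\big(\textstyle\sum\xi_i^2\big)^{1/2}\Big)\le(1-\Phi(t))\big(1+C(1+t)^3/d_m^3\big).
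\]

\emph{Tropp (2012, Theorem 1.6).} Let $Z_i$ be independent centered $K\times J$ matrices with $\|Z_i\|\le U$, and let $v=\max\{\|\sum\E Z_iZ_i'\|,\|\sum\E Z_i'Z_i\|\}$. Then
\[
 \PP\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le(K+J)\exp\big(-t^2/(2v+2Ut/3)\big).
\]

\begin{lemma}\label{l:event}
Let Assumptions~\ref{as:dens} and~\ref{as:mom} hold, $h_0\in\mc H^{\ul p}$ and $n\ge n_0$. Consider the statements:
\begin{enumerate}
\item[(E1)] $h_0\in\mc S_n$;
\item[(E2)] $\E_2[q(W)^2(|Y|+M)^2]\le C\|q\|_2^2$ for all $q\in B_K$ and $K\in\mc K_n$;
\item[(E3)] $|(\hat A_i-A)f|\le C\delta_n\sqrt{K+2^{ld}}\,\|f\|_2$ for all $f\in\Psi_l$, $l\le L$, $K\in\mc K_n$ and $i=1,2$.
\end{enumerate}
Then (E1) has probability at least $1-2/n$. The event $\mc E_n$ on which all three hold has probability at least $1-C/\log n$.
\end{lemma}

\begin{proof}
(E1). Condition on the first part of the sample, which fixes $\mc Q$. Since $N\le Cn(\log n)^3$, the number $t=\sqrt{2\log(nN)}$ is at most $C\sqrt{\log n}$. For nonzero $q\in\mc Q\cap B_K$, the variable $\xi=q(W)u$ has mean zero, $\E\xi^2\ge c\|q\|_2^2$ and $\E|\xi|^3\le C\sqrt K\|q\|_2^3$. Thus $d_{n_2}\ge c(n/K)^{1/6}\ge cn^{1/12}$. For $n\ge n_0$ it follows that
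\[
 \PP\Big((\E_2\xi)^2>\frac{t^2}{n_2}\E_2\xi^2\Big)\le4(1-\Phi(t))\le2e^{-t^2/2}=\frac2{nN}.
\]
Use $|u|\le|Y|+M$ and a union bound over $\mc Q$.

(E2). Let $I$ be a dyadic cell of level $k$ in $[0,1]^{d_w}$. The variable $1_I(W)(|Y|+M)^2$ has first and second moments at most $C2^{-kd_w}$. By Chebyshev's inequality, its average exceeds $(C+1)2^{-kd_w}$ with probability at most $C2^{kd_w}/n$. Summing over cells and over the levels in $\mc K_n$ gives a probability of at most $C\max_{K\in\mc K_n}K^2/n\le C/\log n$. Outside this event, (E2) follows by summing the bound $\sup_Iq^2\le C2^{kd_w}\int_Iq^2$ over cells.

(E3). Let $\psi$ be a $\|\cdot\|_2$-orthonormal basis of $\Psi_l$ and $J=J_l\le Cn$. By (S1), $|\psi(x)|^2\le CJ$. The matrix $Z=b^K(W)\psi(X)'$ satisfies $\|Z\|\le C\sqrt{JK}$, $\|\E ZZ'\|\le CJ$ and $\|\E Z'Z\|\le CK$. By Tropp's inequality, with probability at least $1-n^{-2}$,
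\[
 \|\E_iZ-\E Z\|\le C\big(\delta_n\sqrt{J+K}+\delta_n^2\sqrt{JK}\big)\le C\delta_n\sqrt{J+K},
\]
where we used $K\delta_n^2\le1$. There are at most $C(\log n)^2$ triples $(i,l,K)$.
\end{proof}

\begin{lemma}\label{l:dev}
On $\mc E_n$, for all $p\in[\ul p,\ol p]$, $f\in\mc F^p$, $K\in\mc K_n$ and $i=1,2$,
\[
 |(\hat A_i-A)f|\le C\delta_n(p)\big(1+\sqrt K\|f\|_2\big).
\]
\end{lemma}

\begin{proof}
Let $j$ be the largest integer with $2^{jd}\le K$, so that $0\le j\le L$. Write $f=f_j+\sum_{l=j+1}^L(f_l-f_{l-1})$. We have $\|f_j\|_2\le\|f\|_2+M2^{-jp}$ and $\|f_l-f_{l-1}\|_2\le C2^{-lp}$. Applying (E3) to each term gives the bound $C\delta_n\big(\sqrt K\|f\|_2+\sum_{l=j}^L2^{l(d/2-p)}\big)$. This suffices because $\delta_n\le\delta_n(p)$.
\end{proof}

The following proposition is the main step. It holds deterministically on $\mc E_n$.

\begin{proposition}\label{p:key}
Let $n\ge n_0$ and suppose $\mc E_n$ occurs. Let $h\in\mc S_n$ and $g=h-h_0$. Suppose that, for some $D\ge1$ and $p\in[\ul p,\ol p]$,
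\[
 \|g\|_\infty\le DM\qquad\text{and}\qquad e_l(g)\le DM2^{-lp}\quad(0\le l\le L).
\]
Then $\|g\|_\infty\le CDR_n(p)$, and $\|P_KTg\|_W\le CD\sqrt K\delta_n(p)$ for all $K\in\mc K_n$.
\end{proposition}

\begin{proof}
Rounding $p$ up to $\mc P_n$ increases it by at most $1/L$. This preserves the hypothesis with $2D$ in place of $D$, and it does not increase $R_n(p)$ or $\delta_n(p)$. So assume $p\in\mc P_n$. Fix $K\in\mc K_n$ and abbreviate $\delta=\delta_n(p)$ and $\lambda_K=\lambda_K(p)$. Since $\upsilon_K^p\le M$, we have $\delta\le\lambda_K\le C\sqrt K\delta$. By (\ref{eq:delta}) there is $\lambda\in\Lambda_n$ with $\lambda_K/2<\lambda\le\lambda_K$.

\emph{Step 1: reduction to a spline.} Put $f=g_L/(2D)$. We have $\|g_L\|_\infty\le2DM$ and $e_l(g_L)\le e_l(g)+e_L(g)$, so $f\in\mc F^p$. Both $h$ and $h_0$ satisfy (\ref{eq:test}), so (E2) gives $|\E_2[q(W)g(X)]|\le C\delta_n\|q\|_2$ for $q\in\mc Q$. Also $\|g-g_L\|_\infty\le DM\delta$ by (\ref{eq:delta}), and $\E_2[q(W)^2]\le C\|q\|_2^2$ by (E2). Therefore
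\begin{equation}\label{eq:star}
 |\E_2[q(W)f(X)]|\le C\delta\|q\|_2\quad\text{for all }q\in\mc Q .
\end{equation}
Applying this to the basis functions gives $|\hat A_2f|\le C\sqrt K\delta$.

\emph{Step 2: localization.} Let $f'\in\mc F^p$ satisfy $|\hat A_if'|\le C\sqrt K\delta$ for at least one $i$. Lemma~\ref{l:dev} and $\|f'\|_2\le M$ give $|Af'|\le C\sqrt K\delta$. Hence $\|f'\|_2\le C\upsilon_K^p(\sqrt K\delta)$. Inserting this in Lemma~\ref{l:dev} yields
\begin{equation}\label{eq:loc}
 |(\hat A_1-A)f'|+|(\hat A_2-A)f'|\le C\lambda_K .
\end{equation}
By Step 1 this applies to $f'=f$. The bound $|Af|\le C\sqrt K\delta$ and $\|g-g_L\|_\infty\le DM\delta$ prove the second claim of the proposition. The argument also applies to any $f'\in\mc F^p$ with $|\hat A_1f'|\le\lambda$, and then (\ref{eq:loc}) gives $|Af'|\le C\lambda_K$. Consequently
\begin{equation}\label{eq:emp}
 \hat\omega:=\max\{\|f'\|_\infty:\ f'\in\mc F^p,\ |\hat A_1f'|\le\lambda\}\le C\omega_K^p(\lambda_K).
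\end{equation}

\emph{Step 3: duality.} Fix $x\in\mc X_n$ and write $q=\beta\cdot b^K$, so that $\|q\|_2=|\beta|$. By symmetry of $\mc F^p$, the objective in (\ref{eq:weights}) equals
\[
 \max_{f'\in\mc F^p,\ |v|\le\lambda}\big\{f'(x)-\beta\cdot(\hat A_1f'-v)\big\}.
\]
The expression in braces is affine in $\beta$ and in $(f',v)$, and the maximum is over a compact convex set. By the minimax theorem, its infimum over $\beta$ is $\max\{f'(x):f'\in\mc F^p,\ |\hat A_1f'|\le\lambda\}$, which is at most $\hat\omega$. So the solution $\hat q=\hat\beta\cdot b^K\in\mc Q$ satisfies
\[
 |f(x)-\hat\beta\cdot\hat A_1f|\le\hat\omega\qquad\text{and}\qquad|\hat\beta|\le\hat\omega/\lambda .
\]
By (\ref{eq:star}) and (\ref{eq:loc}),
\[
 |f(x)|\le\hat\omega+|\hat\beta\cdot\hat A_2f|+|\hat\beta|\,|(\hat A_1-\hat A_2)f|\le\hat\omega+C\frac{\hat\omega}\lambda(\delta+\lambda_K)\le C\hat\omega .
\]

\emph{Step 4: conclusion.} By (S1) and (\ref{eq:emp}), $\|f\|_\infty\le C\max_{\mc X_n}|f|\le C\omega_K^p(\lambda_K)$. Constant functions show that $\omega_K^p(\lambda_K)\ge\min\{M,\delta\}\ge c2^{-Lp}$. Hence
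\[
 \|g\|_\infty\le2D\|f\|_\infty+DM2^{-Lp}\le CD\omega_K^p(\lambda_K).
\]
Minimize over $K$.
\end{proof}

\subsection{Proofs for Section~\ref{s:theory}}

\begin{proof}[Proof of Theorem~\ref{t:est}]
\emph{Part (i).} On $\mc E_n$ we have $h_0\in\mc S_n\cap\mc H^p$. So $\hat p\ge p$ and $\hat h-h_0\in2\mc H^p$. Apply Proposition~\ref{p:key} with $D=2$, and then Lemma~\ref{l:interp}.

\emph{Part (ii).} Let $g$ attain $\omega=\omega^p(n^{-1/2})$. The events $\{\|\check h-g\|_\infty<\omega\}$ and $\{\|\check h+g\|_\infty<\omega\}$ are disjoint. Conditionally on $(X_i,W_i)_{i\le n}$, testing $\PP_g$ against $\PP_{-g}$ is a Gaussian shift problem. Its average error is at least $\Phi(-\sqrt S)$, where $S=\sum_iTg(W_i)^2$. The function $t\mapsto\Phi(-\sqrt t)$ is convex and decreasing, and $\E S\le1$. Jensen's inequality gives the first claim.

Under Assumption~\ref{as:osc}, $M(C_0+2)^{-1}2^{-lp}\phi_l$ belongs to $\mc H^p$ and has sup-norm at least $c2^{-lp}$. Taking the smallest $l$ with $c_02^{l\varsigma}\ge\log n$ gives the second claim.
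\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:est}]
\emph{Part (a).} Let $K=K(l)$ and $g\in\mc H^p$. By (L1), $\|f\|_X\le C\tau_l\|P_KTf\|_W$ for $f\in\Psi_l$. Since $P_KTQ_lg$ is an orthogonal projection of $P_KTg$, we get $\|Q_lg\|_2\le C\tau_l\|P_KTg\|_W$. By (L3) and (S3),
\[
 \|g-Q_lg\|_\infty\le(1+C_Q)\|g-\Pi_lg\|_\infty\le C2^{-lp}.
\]
With (S1), these bounds give
\[
 \upsilon_K^p(\delta)\le C(2^{-lp}+\tau_l\delta),\qquad\omega_K^p(\delta)\le C(2^{-lp}+\tau_l2^{ld/2}\delta).
\]

In the mild regime take $2^{-l}\asymp\theta_n(p)$, so that $\tau_l2^{ld/2}\delta_n\asymp2^{-lp}$. Because $\ul p>d/2$, we have $K\in\mc K_n$ for $n\ge n_0$, and $\lambda_K(p)\le C\delta_n(1+2^{l(d/2-p)})\le C\delta_n$. Hence $R_n(p)\le C2^{-lp}$.

In the severe regime take the largest $l$ with $2^{l\varsigma}\le c\log n$. Then $K$ is at most a power of $\log n$, and $\lambda_K(p)\le C\sqrt K\delta_n(p)$. If $c$ is small, (\ref{eq:delta}) shows that $\tau_l2^{ld/2}\lambda_K(p)$ is bounded by a negative power of $n$. Again $R_n(p)\le C2^{-lp}$.

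\emph{Part (b).} Assumption~\ref{as:first} gives
\begin{equation}\label{eq:first}
 \omega_K^p(\delta)\le\omega^p(\delta+C_1K^{-s}),\qquad\upsilon_K^p(\delta)\le\upsilon^p(\delta+C_1K^{-s}).
\end{equation}
Take $K\asymp n^{\min\{\ul p/d,1/2\}/2}$, which belongs to $\mc K_n$. By (\ref{eq:delta}),
\begin{equation}\label{eq:gamma}
 \sqrt K\delta_n(\ul p)+K^{-s}=o(n^{-\gamma}).
\end{equation}
Since $\lambda_K(p)\le C\sqrt K\delta_n(\ul p)$, the claim follows.

\emph{Part (c).} Take the largest dimension $K\le\delta_n^{-1/s}$. It lies in $\mc K_n$ because $s\ge1$, and it satisfies $K^{-s}\le C\delta_n$. By (\ref{eq:first}),
\[
 \sqrt K\,\upsilon_K^p\big(\sqrt K\delta_n(p)\big)\le CK^{(1+\kappa)/2}\delta_n^\kappa\le C\delta_n^{\kappa-(1+\kappa)/(2s)}\le C .
\]
Thus $\lambda_K(p)\le C\delta_n$, and (\ref{eq:first}) gives $R_n(p)\le C\omega^p(\delta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:band}]
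Part (i) follows from (E1). For the other parts, work on $\mc E_n$. Take any $h\in\mc S_n\cap\mc G$, say $h\in\mc G^{p'}$, and put $g=h-h_0$ and $\eta=\|g\|_\infty$. It suffices to bound $\|\partial^ag\|_\infty$.

If $p'\ge p$, then $g\in2\mc H^p$. Proposition~\ref{p:key} and Lemma~\ref{l:interp} give $\|\partial^ag\|_\infty\le CR_n(p)^{1-|a|/p}$, which is enough for both (ii) and (iii).

Now let $p'<p$. Then $g\in2\mc H^{p'}$, so $\eta\le CR_n(p')\le CR_n(\ul p)$. Choose $\eta_*$ so that $C\eta_*\le\eta_0$. Lemma~\ref{l:exp} then gives $\eta^{1-p/p'}\le3/\eps$. Also $\eta^{1/p'}\le C\bar\theta_n(p)$. By Lemma~\ref{l:interp},
\[
 \|\partial^ag\|_\infty\le C\eta^{1-|a|/p'}=C\eta^{1-p/p'}\big(\eta^{1/p'}\big)^{p-|a|}\le C\eps^{-1}\bar\theta_n(p)^{p-|a|}.
\]
This proves (ii).

For (iii), combine $\eta\le Cn^{-b}$ with $\eta^{-(p-p')}\le(3/\eps)^{\ol p}$. This gives $n^{p-p'}\le C_{\eps,b}$, and so $2^{L(p-p')}\le C_{\eps,b}$. Proposition~\ref{p:key} now applies at smoothness $p$ with $D=2\cdot2^{L(p-p')}$. It yields $\eta\le C_{\eps,b}R_n(p)$. Finally,
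\[
 \eta^{1-|a|/p'}=\eta^{1-|a|/p}\big(\eta^{1-p/p'}\big)^{|a|/p}\le(3/\eps)\,\eta^{1-|a|/p}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:band}]
Honesty is Theorem~\ref{t:band}(i). The first two bounds follow from Theorem~\ref{t:band}(ii) and Corollary~\ref{c:est}, since $\theta_n(p)$ is nondecreasing in $p$. For the third, (S1) gives $\|g\|_\infty\le C2^{ld/2}(\|g\|_2+2^{-l\ul p})$ for all $g\in\mc H^{\ul p}$ and $l\ge0$. Taking $2^{-l\ul p}\asymp\delta_n^\kappa$ shows that
\[
 R_n(\ul p)\le C\omega^{\ul p}(\delta_n)\le C\delta_n^{\kappa(1-d/(2\ul p))}.
\]
So Theorem~\ref{t:band}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cck}]
In this proof constants may depend on the classes of CCK. By (S3), $\mc G^p_{\rm CCK}\subset\mc G^p$ for some $(M,\eps,l_0)$ that do not depend on $p$. Write $\theta=\theta_n(p)$. CCK prove that, with probability tending to one uniformly in $p$ and $h_0$,
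\begin{equation}\label{eq:cck}
 \|\partial^a\hat h_{\tilde J}-\partial^ah_0\|_\infty\le C\theta^{p-|a|}\quad(|a|<\ul p),\qquad\qquad\tilde J\le C\theta^{-d}.
\end{equation}
The first bound is their Theorem 4.1 and Corollary 4.1. The second is shown in steps 1 and 2 of the proof of their Theorem 4.1(i) for the mild regime, and in the proof of their Corollary 4.1(ii) for the severe regime. Work on the event (\ref{eq:cck}).

Let $l'=\max\{\tilde l,l_0\}$. Since $\hat h_{\tilde J}\in\Psi_{l'}$, we have $\eps M2^{-l'p}\le e_{l'}(h_0)\le C\theta^p$. Because $\theta\to0$ uniformly in $p$, it follows that $l'=\tilde l\ge l_0+m$ for large $n$, and that $2^{-\tilde l}\le C\theta$. The second bound in (\ref{eq:cck}) gives $\theta\le C2^{-\tilde l}$. So, for a constant $C_2$ that does not depend on $m$,
\[
 \|\partial^a\hat h_{\tilde J}-\partial^ah_0\|_\infty\le C_22^{-\tilde l(p-|a|)}.
\]
In particular $|\hat\Delta-e_{\tilde l-m}(h_0)|\le C_22^{-\tilde lp}$. Therefore
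\[
 (\eps M2^{m\ul p}-C_2)\,2^{-\tilde lp}\le\hat\Delta\le(M2^{m\ol p}+C_2)\,2^{-\tilde lp}.
\]
Choose $m^*$ with $\eps M2^{m^*\ul p}\ge2C_2$. The left inequality then gives coverage. The right inequality and $2^{-\tilde l}\le C\theta$ give the width.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
\emph{Part (i).} Take $K$ as in (\ref{eq:gamma}). On $\mc E_n$, the second claim of Proposition~\ref{p:key} and Assumption~\ref{as:first} show that every $h\in\mc S_n\cap\mc G$ satisfies
\[
 \|T(h-h_0)\|_W\le C\sqrt K\delta_n(\ul p)+2C_1K^{-s}\le n^{-\gamma}.
\]

\emph{Part (ii).} Let $h_1$ attain $\Omega(h_0,1/n)$. The Kullback--Leibler divergence between the laws of the sample under $\PP_{h_0}$ and $\PP_{h_1}$ is $n\|T(h_1-h_0)\|_W^2/2\le1/(2n)$. By Pinsker's inequality and honesty, $D_n$ contains both $h_0$ and $h_1$ with $\PP_{h_0}$-probability at least $1-2\alpha-o(1)$, uniformly in $h_0$.

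\emph{Part (iii), step 1: a lacunary series.} Put $\beta=M/(C_0+2)$. Fix an integer $\nu\ge1$ with $\sum_{i\ge1}2^{-i\nu\ul p}\le c_0/2$. Given summable amplitudes $a_i>0$, set $S_{-1}=0$ and $S_i=S_{i-1}\pm a_i\phi_{i\nu}$ for $i\ge0$. Choose the sign so that $e_{i\nu}(S_i)\ge c_0a_i$, taking the plus sign when both work. At least one sign works because $e_{i\nu}$ is a seminorm. The limit $h$ satisfies
\begin{equation}\label{eq:lac}
 e_{i\nu}(h)\ge c_0a_i-\sum_{j>i}a_j .
\end{equation}
Suppose $a_i\le\beta2^{-i\nu t}$ for some $t\in[\ul p,\ol p]$. Then $\|h\|_\infty\le2\beta\le M$. Since $r-t>1$, also
\[
 e_l(h)\le\sum_{i\nu<l}\beta C_02^{-i\nu t-(l-i\nu)r}+\sum_{i\nu\ge l}\beta2^{-i\nu t}\le\beta(C_0+2)2^{-lt}.
\]
So $h\in\mc H^t$.

\emph{Step 2: two self-similar functions.} Let $c_1=c_0^2\beta2^{-\nu\ol p}/(10M)$ and assume $\eps\le c_1$. Let $I$ be the smallest integer with $c_02^{I\nu\varsigma}\ge2\log n$. Define $p'\le p$ by
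\[
 2^{I\nu(p-p')}=c_1/\eps .
\]
Then $p'\ge\ul p$ for large $n$. Build $h_0$ from the amplitudes $\beta2^{-i\nu p}$. Build $h_1$ from the same amplitudes for $i<I$ and from $\beta2^{-i\nu p'}$ for $i\ge I$. By Step 1, $h_0\in\mc H^p$ and $h_1\in\mc H^{p'}$. The function $h_0$ does not depend on $n$.

By (\ref{eq:lac}) and the choice of $\nu$, the bound $e_{i\nu}\ge c_0a_i/2$ holds for $h_0$ at every $i$, and for $h_1$ at every $i\ge I$, each with its own amplitudes. For $h_1$ and $i<I$ we have both
\[
 e_{i\nu}(h_1)\ge c_0a_i/2-2a_I\qquad\text{and}\qquad e_{i\nu}(h_1)\ge e_{I\nu}(h_1)\ge c_0a_I/2 .
\]
Eliminating $a_I$ gives $e_{i\nu}(h_1)\ge c_0^2a_i/10$. All amplitudes of $h_1$ satisfy $a_i\ge(\eps/c_1)\beta2^{-i\nu p'}$. For an arbitrary level $l$, take $i=\lceil l/\nu\rceil$ and use $e_l\ge e_{i\nu}$. This gives
\[
 e_l(h_0)\ge c_1M2^{-lp},\qquad e_l(h_1)\ge\eps M2^{-lp'}.
\]
Hence $h_0\in\mc G^p$ and $h_1\in\mc G^{p'}$.

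\emph{Step 3: distances.} The two series agree for $i<I$. So $\|T(h_1-h_0)\|_W\le4\beta C_0n^{-2}\le1/n$ for large $n$. On the other hand,
\[
 \|h_1-h_0\|_\infty\ge e_{I\nu}(h_1)-e_{I\nu}(h_0)\ge\Big(\frac{c_0c_1\beta}{2\eps}-M\Big)2^{-I\nu p}.
\]
Take $\eps_0=c_0c_1\beta/(4M)$, which is at most $c_1$, and note that $2^{I\nu}\le C(\log n)^{1/\varsigma}$.
\end{proof}

\subsection{Proofs for Sections~\ref{s:proc} and~\ref{s:gauss}}

\begin{proof}[Proof of Proposition~\ref{p:fail}]
The space $\bigcup_l\Psi_l$ has infinite dimension and $T$ is injective. So there is a spline $f$ for which $F=Tf$ is not a polynomial of degree at most $r$ in each coordinate. Then $|\partial_i^{r+1}F|\ge c$ on some cube $U$, for some coordinate $i$. Constants in this proof may depend on $f$.

Let $I\subset U$ be a dyadic cell of level $k$, and let $q\in B_K$. The $(r+1)$th difference in direction $i$ with step $t=2^{-k}/(r+2)$ annihilates $q$ inside $I$. Applied to $F$, it has absolute value at least $ct^{r+1}$. Squaring and integrating over the slab of starting points, which is a fraction $1/(r+2)$ of $I$, gives
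\[
 \int_I(F-q)^2\ge c\,2^{-2k(r+1)}\operatorname{vol}(I).
\]
Summing over the cells in $U$ yields $\|F-P_KF\|_W\ge cK^{-(r+1)/d_w}$ for large $K$. Since $f\in\Psi_l$ for all large $l$, (L1) gives $\tau_l\le CK(l)^{(r+1)/d_w}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
Both marginals are uniform, so Assumption~\ref{as:dens} holds. Let $\sigma^2=1-\rho^2$. Constants may depend on $\rho$.

\emph{Assumption~\ref{as:first}.} For $\|g\|_\infty\le M$ we have $Tg=F\circ\Phi^{-1}$, where $F(v)=\E[g(\Phi(\rho v+\sigma\xi))]$ and $\xi\sim N(0,1)$. Here $|F|\le M$ and $|F'|\le M/\sigma$. For $K\ge4$, clip the argument of $Tg$ to $[t,1-t]$ with $t=K^{-1/2}$. This changes $Tg$ by at most $CK^{-1/4}$ in $\|\cdot\|_W$. The clipped function has Lipschitz constant at most $C/t$, because $\varphi(\Phi^{-1}(t))\ge ct$. By (S2) it is within $CK^{-1/2}$ of $B_K$.

\emph{Assumption~\ref{as:osc}.} Let $\mu=r\pi2^l$ and $\phi_l(x)=\cos(\mu z)e^{-rz^2}$ with $z=\Phi^{-1}(x)$, extended by zero at the endpoints. Since $d/dx=\sqrt{2\pi}\,e^{z^2/2}d/dz$, for $j\le r$ we have
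\[
 |\phi_l^{(j)}(x)|\le C(\mu+|z|)^je^{(j/2-r)z^2}\le C2^{lj}.
\]
By (S2), $e_j(\phi_l)\le C2^{-(j-l)r}$ for $j>l$.

The points $\Phi(i\pi/\mu)$, $i=0,\dots,r$, lie in $[1/2,1/2+2^{-l-1}]$, and hence in one cell of level $l$. At these points $\phi_l$ alternates in sign and has absolute value at least $e^{-r}$. A polynomial of degree below $r$ cannot change sign $r$ times, so $e_l(\phi_l)\ge e^{-r}$.

Given $V$, the variable $Z$ is normal with variance $\sigma^2$. Multiplying its density by $e^{-rz^2}$ gives a Gaussian measure with mass at most one and variance $\sigma^2/(1+2r\sigma^2)$. Its Fourier transform at $\mu$ bounds $T\phi_l$, so $\|T\phi_l\|_\infty\le\exp(-c\,2^{2l})$.

\emph{The modulus.} Let $g\in\mc H^p$ with $\|Tg\|_W\le\delta$, and put $f=g\circ\Phi$. For complex $\zeta$, the variable $U=\exp(\zeta V/\rho-\zeta^2/(2\rho^2))$ satisfies
\[
 \E[U|Z]=e^{\zeta Z-\zeta^2/2},\qquad\E|U|^2=e^{|\zeta|^2/\rho^2}.
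\]
Hence $|\E[f(Z)e^{\zeta Z-\zeta^2/2}]|=|\E[U\,Tg(W)]|\le\delta e^{|\zeta|^2/(2\rho^2)}$. Take $\zeta=y+\mathrm it$ and set $F_y(z)=f(z)\varphi(z-y)$. Since $e^{\zeta z-\zeta^2/2}\varphi(z)=\varphi(z-y)e^{\mathrm it(z-y)+t^2/2}$, we obtain
\begin{equation}\label{eq:gabor}
 \Big|\int F_y(z)e^{\mathrm itz}\,dz\Big|\le\delta\,e^{(y^2+t^2)/(2\rho^2)}.
\end{equation}

Now let $\mu^2=\frac12\rho^2\log(1/\delta)$. We may assume $\mu\ge1$, since otherwise the claim is trivial. Let $G$ be a Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Put $G_\mu=\mu G(\mu\,\cdot)$. For $|y|\le\mu$, Fourier inversion and (\ref{eq:gabor}) give
\[
 \|G_\mu*F_y\|_\infty\le C\mu\delta e^{\mu^2/\rho^2}=C\mu\sqrt\delta\le C\mu^{-p}.
\]

Choose $l$ with $2^l\le\mu<2^{l+1}$. Then $\|g-g_l\|_\infty\le C\mu^{-p}$. Telescoping, (S1) and $\ol p<r-1$ give
\[
 \|g_l^{(j)}\|_\infty\le C\sum_{i\le l}2^{i(j-p)}\le C\mu^{r-1-p}\qquad(0\le j\le r-1).
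\]
So $F_y$ is the sum of a function bounded by $C\mu^{-p}$ and of $(g_l\circ\Phi)\,\varphi(\cdot-y)$, whose $(r-1)$th derivative is bounded by $C\mu^{r-1-p}$. All moments of $G$ of positive order vanish, so Taylor's formula gives $\|F_y-G_\mu*F_y\|_\infty\le C\mu^{-p}$. Evaluating at $z=y$ shows that $|f(y)|\le C\mu^{-p}$ for $|y|\le\mu$.

For $y>\mu$ we have $\Phi(y)-\Phi(\mu)\le e^{-\mu^2/2}$, and therefore
\[
 |f(y)-f(\mu)|\le2\|g-g_l\|_\infty+\|g_l'\|_\infty e^{-\mu^2/2}\le C\mu^{-p}.
\]
The case $y<-\mu$ is symmetric. Thus $\|g\|_\infty\le C\mu^{-p}$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. (2021). Adaptation bounds for confidence bands under self-similarity. \emph{Bernoulli} 27, 1348--1370.
\item Babii, A. (2020). Honest confidence sets in nonparametric IV regression and other ill-posed models. \emph{Econometric Theory} 36, 658--706.
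\item Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80, 2369--2429.
\item Blundell, R., X. Chen and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. \emph{Econometrica} 75, 1613--1669.
\item Breunig, C. and X. Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. \emph{Econometrica} 92, 2027--2067.
\item Bull, A. D. (2012). Honest adaptive confidence bands and self-similar functions. \emph{Electronic Journal of Statistics} 6, 1490--1516.
\item Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics} 32, 1805--1840.
\item Chen, X. and T. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quantitative Economics} 9, 39--84.
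\item Chen, X., T. Christensen and S. Kankanala (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. \emph{Review of Economic Studies} 92, 162--196.
\item Chen, X. and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. \emph{Econometrica} 80, 277--321.
\item Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 497--521.
\item DeVore, R. A. and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
\item Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{International Economic Review} 42, 815--843.
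\item Gin\'e, E. and R. Nickl (2010). Confidence bands in density estimation. \emph{Annals of Statistics} 38, 1122--1170.
\item Han, S., S. Lane and S. Sokullu (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.
\item Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.
\item Horowitz, J. L. and S. Lee (2012). Uniform confidence bands for functions estimated nonparametrically with instrumental variables. \emph{Journal of Econometrics} 168, 175--188.
\item Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Annals of Statistics} 31, 1600--1635.
\item Jing, B.-Y., Q.-M. Shao and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Annals of Probability} 31, 2167--2215.
\item Lob, M., R. Singh and S. Vijaykumar (2025). Uniform inference for kernel instrumental variable regression. arXiv:2511.21603.
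\item Lounici, K. and R. Nickl (2011). Global uniform risk bounds for wavelet deconvolution estimators. \emph{Annals of Statistics} 39, 201--231.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.
\item Picard, D. and K. Tribouley (2000). Adaptive confidence interval for pointwise curve estimation. \emph{Annals of Statistics} 28, 298--335.
\item Santos, A. (2012). Inference in nonparametric instrumental variables with partial identification. \emph{Econometrica} 80, 213--275.
\item Tan, J. and V. Syrgkanis (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
\end{list}

\end{document}
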